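# How many indices certify a higher-order minimizer of a smooth minimax problem?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimax problems in $\mathbb R^n$, $n\ge2$, given by compact families of $C^3$ functions. We assume that at every point near a minimizer either the objective has growth of order $k$ or the constraint violation has growth of order $p$. We determine the sharp worst-case exponent for the number of indices needed to certify this growth outside a ball of radius $r$. For $\max\{k,p\}\ge3$ the exponent falls by exactly $1/2$ when all indices are active. In a borderline case of order three an additional logarithmic factor is necessary; its power is shown to lie between $1/2$ and $2$.

## 1. Introduction

Let $Q$ and $B$ be compact spaces and let $C\subset\mathbb R^n$. The subject of this paper is the problem

$$\text{minimize }\ \sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to}\quad \sup_{\beta\in B}g_\beta(x)\le0,\quad x\in C.\tag{P}$$

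Luu and Oettli [10, Theorem 3.3] gave a sufficient condition for a strict local minimizer of (P). It has an order $k$ for the objective and a separate order $p$ for the constraints, allows any set $C$, and uses only active indices. Whenever it applies, finitely many active indices already certify the growth (Proposition 2.2 below). How many indices does growth of these orders require in general, and what is gained when they are active?

For convex problems, Helly's theorem yields finite subproblems with the same optimal value under suitable hypotheses ([2], [4]). For nonconvex problems, Still [13] estimates the discretization error in terms of the mesh of the index set. Bounds independent of that set follow from Lipschitz continuity ([12], [15]). With $\ell:=\max\{k,p\}$, that argument requires $O(r^{-n(\ell-1)})$ indices at distance $r$ from the minimizer. Adding a quadratic to make the data convex and using the approximation theorem of Dudley and Bronshtein–Ivanov ([3], [6]) halves this exponent.

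We find the exact exponents for $n\ge2$, $\ell\ge2$ and $C^3$ data. They are the numbers $\gamma$ in the following table, and all are smaller than $n(\ell-1)/2$.

| $\gamma$ | minimizer in $\operatorname{int}C$ | $C$ arbitrary |
|---|---|---|
| general | $\frac12n(\ell-2)$ | $\frac12\max\{n(\ell-2),(n-1)(\ell-1)\}$ |
| all indices active | $\frac12n(\ell-2)-\frac12$ | $\frac12\max\{n(\ell-2),(n-1)(\ell-1)\}-\frac12$ |

The corresponding rate is

$$\Lambda(r):=r^{-\gamma}\ \ (\gamma>0),\qquad \Lambda(r):=\log(1/r)\ \ (\gamma=0),\qquad \Lambda(r):=1\ \ (\gamma<0).$$

Thus $C$ affects the exponent precisely when $\ell\le n$. We call a case *critical* if all indices are active, $\ell=3$, and either the minimizer is interior or $n=2$. Outside the critical cases, $O(\Lambda(r))$ indices suffice, and the bound cannot be improved by any factor tending to zero. In the critical cases the exponent is still correct, but a logarithmic factor is needed.

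The upper left entry matches the familiar count of boxes in the cluster problem of global optimization ([5], [7]), and can be obtained quickly from Helly's theorem. Our main concern is the other three entries and the critical logarithm.

Section 2 treats the cases in which a fixed finite set suffices. Section 3 contains covering estimates, which give the upper bounds in Section 4. Lower bounds are proved in Section 5.

## 2. Finite Certificates

Let $0$ be feasible for (P), with objective value $0$. Let $I$ be the disjoint union of $Q$ and $B$, where $B$ may be empty. Put $(u_i,k_i):=(f_i,k)$ for $i\in Q$ and $(u_i,k_i):=(g_i,p)$ for $i\in B$. Here $k,p$ are positive integers. Then $u_i(0)\le0$, and the active indices form the set $I_0:=\{i\mid u_i(0)=0\}$.

**Definition 2.1:** The point $0$ is a *strict local minimizer of order $(k,p)$* if there are $\sigma>0$ and $\delta\in(0,1]$ such that every $x\in C$ with $0<|x|\le\delta$ satisfies

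$$u_i(x)\ge\sigma|x|^{k_i}\quad\text{for some } i\in I.\tag{2.1}$$

For $0\le\tau<\sigma$ and $0<r<\delta$, let $N_\tau(r)$ be the least size of a set $S\subset I$ such that every $x\in C$ with $r\le|x|\le\delta$ satisfies $u_i(x)>\tau|x|^{k_i}$ for some $i\in S$.

Order $(k,p)$ implies order $k$ in the sense of [10], [14], and the two notions coincide if $B$ is empty. For $\tau=0$, the requirement on $S$ says that the subproblem indexed by $S$ has no feasible point of value at most $0$ in the annulus.

We call (P) *active* if $I=I_0$. If the index in (2.1) can always be chosen in $I_0$, we make (P) active by deleting the other indices.

Let $K_C(0)$ be the contingent cone. The hypotheses of [10, Theorem 3.3] imply that for each nonzero $d\in K_C(0)$ there are $i\in I_0$ and $1\le j\le k_i$ such that

$$\limsup_{\nu\to\infty}t_\nu^{-j}u_i(t_\nu d_\nu)>0\quad\text{whenever } d_\nu\to d,\ t_\nu\downarrow0,\ t_\nu d_\nu\in C.\tag{2.2}$$

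Indeed, condition (3.1) of [10] makes one of the functions $\varphi_\alpha^{(j)},\psi_\beta^{(j)}$ with an active index positive at $d$, and Basic Assumption 3.2 of [10] then gives (2.2).

**Proposition 2.2:** *If each nonzero $d\in K_C(0)$ satisfies (2.2) for some $i\in I_0$ and $j\le k_i$, then (2.1) holds, for suitable $\sigma$ and $\delta$, with $I$ replaced by a finite subset of $I_0$.*

**Proof:** Fix a unit vector $d\in K_C(0)$. There is $\eta\in(0,1)$ such that $u_i(th)\ge\eta t^j\ge\eta t^{k_i}$ whenever $0<t<\eta$, $|h-d|<\eta$ and $th\in C$, for otherwise (2.2) would fail. Finitely many of these neighbourhoods cover the unit vectors of $K_C(0)$. Their union contains $x/|x|$ for all sufficiently small $x\in C\setminus\{0\}$. $\square$

In the rest of the paper, (P) satisfies the following.

**Assumption 2.3:**

(a) $n\ge2$, and $0$ is a strict local minimizer of order $(k,p)$.

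(b) On a neighbourhood of $\{|x|\le\delta\}$, the functions $u_i(x)$ and their $x$-derivatives up to order three are jointly continuous in $(i,x)$.

We say that a family of functions *covers* a set if at each point of the set some member is positive.

Fix $\tau'\in(\tau,\sigma)$. Choose finitely many unit vectors $\omega$ such that each $x$ satisfies $\tau'\langle\omega,x\rangle^j\ge\tau|x|^j$, for both $j=k$ and $j=p$, with one of them. For each such $\omega$ put $w_i(x):=u_i(x)-\tau'\langle\omega,x\rangle^{k_i}$. These functions satisfy Assumption 2.3(b), we have $w_i(0)=u_i(0)$, and with $c:=\sigma-\tau'$,

$$\max_i w_i(x)\ge c|x|^\ell\qquad(x\in C,\ |x|\le\delta).\tag{2.3}$$

To bound $N_\tau(r)$ it suffices to cover $C\cap\{r\le|x|\le\delta\}$ by functions $w_i$, once for each $\omega$. By compactness, the part outside any fixed neighbourhood of $0$ is covered by a fixed finite family.

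The next result is a routine consequence of first- and second-order multiplier arguments (see [1]). For active problems the envelope term of Kawasaki [8] does not arise.

**Theorem 2.4:** *Let Assumption 2.3 hold. Suppose that $\ell=1$, or that $\ell=2$, (P) is active and $0\in\operatorname{int}C$. Then one finite set $S$ serves for all $r$. In particular, $N_\tau$ is bounded.*

**Proof:** As in Proposition 2.2, it suffices to cover a set $\{th\mid 0<t<\eta,\ |h-d|<\eta\}$ by finitely many $w_i$, for each unit vector $d\in K_C(0)$. Put $a_i:=\nabla w_i(0)$ and $q_i(x):=\frac12\nabla^2w_i(0)[x,x]$. If some $i\in I_0$ has $\langle a_i,d\rangle>0$, that index is enough.

Let $\ell=1$. Choose $x_\nu\in C$ with $x_\nu\to0$ and $x_\nu/|x_\nu|\to d$, and indices with $w_{i_\nu}(x_\nu)\ge c|x_\nu|$. Since $w_{i_\nu}(0)\le0$, every cluster point $i$ of $(i_\nu)$ is active and satisfies $\langle a_i,d\rangle\ge c$.

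Let $\ell=2$, and suppose that $\langle a_i,d\rangle\le0$ for all $i$. Inserting $x=td+t^2y$ in (2.3) and letting $t\downarrow0$ gives

$$\max_i\,\big(\langle a_i,y\rangle+q_i(d)\big)\ge c\qquad(y\in\mathbb R^n).$$

Apply the minimax theorem to the compact convex hull of the pairs $(a_i,q_i(d))$. We obtain a finite convex combination with $\sum\lambda_ia_i=0$ and $\sum\lambda_iq_i(d)\ge c$. Hence $\sum\lambda_iw_i(x)=\sum\lambda_iq_i(x)+O(|x|^3)$ is positive on a set of the required form. $\square$

## 3. Covering Estimates

In this section the constants implicit in $\lesssim$ and $O$ depend only on $n$ and on the fixed domains.

The first lemma uses the displacement along normals of [3], [6], together with Minty's argument for monotone maps [11]. Averaging over the length of the displacement removes the need for a convex surface.

**Lemma 3.1:** *Let $0<h\le s$, let $Z\subset\mathbb R^n$ be bounded, and let vectors $\xi_x$ $(x\in Z)$ satisfy*

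$$\langle\xi_x,y-x\rangle\le|y-x|^2+h^2\qquad(x,y\in Z)\tag{3.1}$$

*and $s\le\max\{h,|\xi_x|\}\le3s$. Let $V$ be the volume of the open $h$-neighbourhood of the union of the segments $[x,x+\xi_x]$. Then there is $S\subset Z$ with $|S|\lesssim V/(sh^{n-1})$ such that for every $y\in Z$ some $x\in S$ satisfies*

$$|x-y|\le2h,\qquad\langle\xi_x,x-y\rangle\le132h^2.\tag{3.2}$$

**Proof:** If $s=h$, take a maximal $h$-separated subset of $Z$.

Otherwise $|\xi_x|\ge s$, and the vectors $q_x:=s\xi_x/|\xi_x|$ also satisfy (3.1). For $\frac1{16}\le\lambda\le\frac18$ put $z_\lambda(x):=x+\lambda q_x$. Expanding the square gives

$$|z_\lambda(x)-y|^2\ge\lambda^2s^2-h^2/4\qquad(x,y\in Z).$$

So the distance from $z_\lambda(x)$ to $Z$ lies in $[\lambda s-h/2,\lambda s]$. Consequently the open $h/2$-neighbourhoods of the sets $z_\lambda(Z)$ are disjoint for values of $\lambda$ spaced $2h/s$ apart. One of them has volume at most $32hV/s$. Fix that $\lambda$, and choose a maximal $S\subset Z$ whose points have $h$-separated images. Comparison of volumes gives the bound on $|S|$.

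For $y\in Z$ choose $x\in S$ with $|z_\lambda(x)-z_\lambda(y)|<h$. By (3.1) we have $\langle q_x-q_y,x-y\rangle\ge-2|x-y|^2-2h^2$, whence

$$h^2\ge\tfrac12|x-y|^2-\tfrac12h^2+\tfrac1{256}|q_x-q_y|^2.$$

Thus $|x-y|\le2h$ and $|q_x-q_y|\le20h$. It follows that

$$\langle q_x,x-y\rangle=\langle q_x-q_y,x-y\rangle+\langle q_y,x-y\rangle\le40h^2+4h^2,$$

where we used $|x-y|^2\le3h^2$. Since $|\xi_x|\le3s$, (3.2) follows. $\square$

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a convex body, let $\mathcal W$ be a family of $C^2$ functions on $\Omega$, and put $F:=\sup\mathcal W$.

**Assumption 3.2:**

(a) For some $G\ge1$, every $W\in\mathcal W$ satisfies $|\nabla W|\le G$ and $\|\nabla^2W\|\le1$.

(b) $\Omega=\{(t,v)\mid\frac12\le t\le3,\ v\in\mathbb R^{n-1},\ |v|\le2\}$, and for some $\rho\in(0,1]$ every $W\in\mathcal W$ satisfies

$$|W_t|\le1,\qquad|W_{tt}|\le\rho,\qquad|W_{tv}(t,v)-W_{tv}(t',v')|\le\rho+|v-v'|.$$

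Condition (b) will come from activity. The mixed derivative $W_{tv}$ need not be small, so stretching the variable $t$ does not by itself exploit the bound on $W_{tt}$.

**Theorem 3.3:** *Let $0<\varepsilon\le1$, and let $\nu$ be the least number of members of $\mathcal W$ that cover $\{F>\varepsilon\}$.*

(i) *Under (a),* $\ \nu\lesssim\varepsilon^{-n/2}+(G/\varepsilon)^{(n-1)/2}$.

(ii) *Under (a) and (b),* $\ \nu\lesssim\sqrt\rho\,\varepsilon^{-n/2}+\varepsilon^{-(n-1)/2}\big(G^{(n-2)/2}+\log^2(2G/\varepsilon)\big)$.

(iii) *Under (a) and (b), if $n=2$, then* $\nu\lesssim\varepsilon^{-3/2}$.

**Proof:** We prove (i) and (ii) together.

*Step 1: Levels.* If $F>G\operatorname{diam}\Omega$ somewhere, one member is positive throughout $\Omega$. Otherwise $\{F>\varepsilon\}$ is the union of $O(\log(2G/\varepsilon))$ sets

$$Z:=\{H<F\le H+h^2\},\qquad h^2=H/200,\qquad H=\varepsilon(201/200)^j,\quad j\ge0.$$

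Fix one of them. For $x\in Z$ choose $W^x\in\mathcal W$ with $W^x(x)>H$, and put $\xi_x:=\nabla W^x(x)$. Then

$$W^x(y)-W^x(x)\le h^2\qquad(x,y\in Z).\tag{3.3}$$

Taylor's formula gives (3.1). It also shows that (3.2) implies $W^x(y)>H-136h^2>0$. These two deductions require only a Hessian bound of $2$ on $[x,y]$.

Let $\xi'_x$ denote $\xi_x$ in case (i), and its $v$-component in case (ii). Put $s_0:=\max\{1,h^2\}$.

*Step 2: Large gradients.* Divide the points with $|\xi'_x|\ge s_0$ into classes $s\le|\xi'_x|\le2s$, where $s=s_0,2s_0,4s_0,\dots$ and $s\le G$.

In case (i), apply Lemma 3.1 to a class with the vectors $\xi_x/s$, and with $(h/\sqrt s,1)$ in place of $(h,s)$. Here $V\lesssim1$. The conclusion implies (3.2) for the original data, so the class is covered by $O((s/H)^{(n-1)/2})$ functions. The sum over $s$ and $H$ is $O((G/\varepsilon)^{(n-1)/2})$.

In case (ii), write $\xi_x=(\xi_t,\xi_v)$. Apply the lemma with the same parameters to the points $(t/\sqrt s,v)$ and the vectors $(\xi_t/\sqrt s,\xi_v/s)$, whose norms lie in $[1,3]$. Its hypothesis follows on dividing (3.1) by $s$, and its conclusion again implies (3.2) for the original data. Since $|\xi_t|\le1$, we now have $V\lesssim(1+h)/\sqrt s$. The class therefore needs

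$$O\big((1+h)\,s^{(n-2)/2}\,h^{-(n-1)}\big)$$

functions. For $n\ge3$ the sum over $s$ and $H$ is $O(G^{(n-2)/2}\varepsilon^{-(n-1)/2})$. For $n=2$ it is $O(\varepsilon^{-1/2}\log^2(2G/\varepsilon))$.

*Step 3: Small gradients.* It remains to treat the points with $|\xi'_x|<s_0$. If $h\ge1$, then $|\xi_x|\le2h^2$, and a maximal $1$-separated set of these points gives (3.2). These levels need $O(\log 2G)$ functions altogether.

Let $h<1$. In case (i), use the classes $s\le\max\{h,|\xi_x|\}\le2s$, where $s=h,2h,\dots$ and $s\le1$. Lemma 3.1 gives $O(\sum_s s^{-1}h^{1-n})=O(h^{-n})$ functions. Summing over $H$ proves (i).

*Step 4: Small gradients in case (ii).* Let $h<1$ and $\kappa:=\max\{\sqrt\rho,h\}$. For each remaining point put

$$\mu_x:=\max\big\{\kappa,\ |W^x_{tv}(x)|,\ |\xi_v|,\ |\xi_t|^{1/2}\big\}\le1.$$

Group the points according to the least number $\mu=2^j\kappa$, $j\ge0$, with $\mu_x\le\mu$.

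Fix $\mu$, and put $\eta:=1/(8\sqrt n)$. Cover $\Omega$ by $O(\mu^{1-n})$ convex cylinders $P=[\frac12,3]\times D\subset\Omega$ with $\operatorname{diam}D\le\eta\mu$. If $x\in P$ belongs to the group, then (b) gives

$$|W^x_{tv}(y)-W^x_{tv}(x)|\le(2^{-j}+\eta)\mu\qquad(y\in P).\tag{3.4}$$

In particular $|W^x_{tv}|\le3\mu$ on $P$.

Use the coordinates $(3\mu t,v)$ on $P$. In these coordinates $P$ has diameter $O(\mu)$. The three Hessian blocks of $W^x$ have norms at most $4^{-j}$, $1$ and $1$, so the Hessian has norm at most $2$. Hence Step 1 remains valid, with the new gradient $\hat\xi_x=(\xi_t/(3\mu),\xi_v)$, whose norm is at most $2\mu$.

Divide the points of the group in $P$ into classes $s\le\max\{h,|\hat\xi_x|\}\le2s$, where $s=h,2h,\dots$ and $s\le2\mu$. For each class the volume in Lemma 3.1 satisfies $V\lesssim\mu^n$. We claim that for some $j_0=j_0(n)$,

$$V\lesssim s\mu^{n-1}\qquad\text{if } j>j_0.\tag{3.5}$$

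This is clear if $s\ge\mu/24$. Otherwise $|\xi_v|<\mu/2$ and $|\xi_t|<\mu^2/4$. Since $\kappa\le\mu/2<\mu_x$, it follows that $|W^x_{tv}(x)|>\mu/2$. Split the class into $2(n-1)$ subclasses, on each of which

$$\langle W^x_{tv}(x),\omega\rangle\ge\mu/(2\sqrt n)$$

for a fixed signed coordinate vector $\omega$.

Put $b:=1/(12\sqrt n)$, and choose $j_0$ with $2^{-j_0}\le\eta$ and $4^{-j_0}\le b^2/2$. By (3.4), the mixed derivative of $W^x$ along $\omega$, in the new coordinates, is at least $b$ throughout $P$. The second derivative along $\zeta:=(1,b\omega)$ is therefore at least

$$-4^{-j}+2b^2-b^2\ge b^2/2.$$

Since the Hessian has norm at most $2$, there are a double cone $\Gamma$ about $\mathbb R\zeta$ and a number $c_1>0$ such that the Hessian form is at least $2c_1|\cdot|^2$ on $\Gamma$ at every point of $P$. Both $c_1$ and the aperture of $\Gamma$ depend only on $n$.

If $x,y$ belong to the subclass and $y-x\in\Gamma$, then (3.3) yields

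$$h^2\ge-2s|y-x|+c_1|y-x|^2,$$

so $|y-x|\lesssim s$. Consequently, any two points of the subclass whose projections onto $\zeta^\perp$ are within distance $s$ are themselves within distance $O(s)$. (If their difference is outside $\Gamma$, this is automatic.) The subclass thus lies in $O((\mu/s)^{n-1})$ balls of radius $O(s)$. This proves (3.5).

We now apply Lemma 3.1 and add over the cylinders and classes. The groups with $j\le j_0$ need $O(\kappa h^{-n})$ functions. For $j>j_0$, each of the $O(\log^2(2/h))$ pairs $(j,s)$ needs $O(h^{1-n})$ functions. The total is

$$O\big(\sqrt\rho\,h^{-n}+h^{1-n}\log^2(2/h)\big).$$

Summing over $H$ proves (ii).

*Step 5: Proof of (iii).* Divide $\Omega$ into $O(\varepsilon^{-3/2})$ rectangles with $t$-side at most $\varepsilon/8$ and $v$-side at most $\sqrt\varepsilon/2$. On a rectangle, each $W$ is within $\varepsilon/4$ of an affine function $A_W(v)$ with slope at most $G$ in absolute value.

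Consider the nondecreasing $A_W$. Let $v_*$ be the infimum of the points of the $v$-side at which one of them exceeds $3\varepsilon/4$, if there are any. Choose one that does so within $\varepsilon/(2G)$ of $v_*$. The corresponding $W$ is positive on the part $v\ge v_*$ of the rectangle. The decreasing $A_W$ are treated symmetrically. Thus two functions per rectangle suffice. $\square$

If $F>\varepsilon$ everywhere, large gradients can be eliminated by means of multipliers.

**Corollary 3.4:** *Suppose in addition that $F>\varepsilon$ throughout $\Omega$, and let $\Omega'\subset\operatorname{int}\Omega$ be compact. Then the number of members needed to cover $\Omega'$ satisfies (i), respectively (ii), with $G$ replaced by a constant depending only on $\Omega$ and $\Omega'$.*

**Proof:** Choose $a>0$ such that the closed ball of radius $a$ about each $x\in\Omega'$ lies in $\Omega$. On this ball the functions $W(y)+\frac12|y-x|^2$ are convex, and their supremum exceeds $\varepsilon$. By Helly's theorem, at most $n+1$ of them have maximum greater than $\varepsilon$ throughout the ball. By the minimax theorem, a convex combination $U$ of the corresponding members satisfies

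$$U(y)+\tfrac12|y-x|^2\ge\varepsilon\qquad(|y-x|\le a).$$

Hence $U(x)\ge\varepsilon$. Moving a distance $a$ against the gradient gives $a|\nabla U(x)|\le U(x)+a^2$.

The function $U^x:=\varepsilon U/U(x)$ has value $\varepsilon$ at $x$, and its gradient is bounded on $\Omega$ by $a^{-1}+a+\operatorname{diam}\Omega$. It inherits the other bounds of Assumption 3.2. Apply Theorem 3.3 to the family $(U^x)_{x\in\Omega'}$ with $\varepsilon/2$, and replace each selected function by its at most $n+1$ constituents. $\square$

## 4. Higher-Order Upper Bounds

Let $\gamma$ and $\Lambda$ be as in Section 1.

**Theorem 4.1:** *Let Assumption 2.3 hold, let $\ell\ge2$, and let $0\le\tau<\sigma$. Outside the critical cases, in each of the four classes of the table,*

$$N_\tau(r)=O(\Lambda(r))\qquad(r\downarrow0).$$

*In the critical cases, $N_\tau(r)=O\big(r^{-(n-1)/2}\log^2(1/r)\big)$. The constants may depend on the problem and on $\tau$.*

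**Proof:** The only case with $\gamma<0$ is settled by Theorem 2.4. In the other cases we use the functions $w_i$ of (2.3). Put

$$D:=\{(t,tv)\mid1\le t\le2,\ |v|\le1\},\qquad D^*:=\{(t,tv)\mid\tfrac12\le t\le3,\ |v|\le2\}.$$

The dyadic dilates of finitely many rotations of $D$ cover $\mathbb R^n\setminus\{0\}$. It therefore suffices to cover $C\cap\rho D$, for small $\rho$, by $O(\rho^{-\gamma})$ functions, with an additional factor $\log^2(1/\rho)$ in the critical cases. The theorem then follows by summing over dyadic $\rho\ge r/3$.

*The general case.* Take $\Omega=D^*$, $\Omega'=D$, and the functions

$$W(y):=\frac{w_i(\rho y)}{K\rho^2},\qquad i\in I.$$

For a large constant $K$, Assumption 3.2(a) holds with $G=1/\rho$. By (2.3), at the points corresponding to $C$ we have $F>\varepsilon:=c'\rho^{\ell-2}$, where $c'\in(0,1]$ is independent of $\rho$. Theorem 3.3(i) gives

$$O\big(\rho^{-n(\ell-2)/2}+\rho^{-(n-1)(\ell-1)/2}\big)$$

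functions. If $0\in\operatorname{int}C$, then $\rho D^*\subset C$ for small $\rho$, and Corollary 3.4 leaves only the first term.

*The active case.* Take $\Omega$ as in Assumption 3.2(b), and $\Omega'=[1,2]\times\{|v|\le1\}$. Write $e=(1,v)$ and $w=w_i$. Since $w(0)=0$,

$$W(t,v):=\frac{w(\rho te)}{K\rho^2t}=\frac1{K\rho}\int_0^1\langle\nabla w(s\rho te),e\rangle\,ds.$$

The integral representation gives

$$W_t=\frac1K\int_0^1s\,\nabla^2w(s\rho te)[e,e]\,ds,\qquad W_{tt}=\frac\rho K\int_0^1s^2\,\nabla^3w(s\rho te)[e,e,e]\,ds.$$

Let $\nabla'$ denote differentiation in the last $n-1$ variables. The definition of $W$ gives

$$W_v=\frac{\nabla'w(\rho te)}{K\rho},\qquad W_{vv}=\frac tK\nabla'^2w(\rho te),\qquad W_{tv}=\frac1K(\nabla'\nabla w)(\rho te)\,e.$$

Thus, for large $K$, both parts of Assumption 3.2 hold with $G=1/\rho$. With $\varepsilon=c'\rho^{\ell-2}$ as before, Theorem 3.3(ii) gives

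$$O\Big(\rho^{\frac12-\frac{n(\ell-2)}2}+\rho^{\frac12-\frac{(n-1)(\ell-1)}2}+\rho^{-\frac{(n-1)(\ell-2)}2}\log^2\tfrac1\rho\Big)$$

functions. If $0\in\operatorname{int}C$, Corollary 3.4 removes the second term.

The third term is absorbed by the first when $\ell\ge4$, and by the second, if present, when $n\ge3$. Apart from the critical cases, this leaves only $n=\ell=2$ with arbitrary $C$. There $\gamma=0$, and Theorem 3.3(iii) gives $O(1)$ functions for each $\rho$. $\square$

## 5. Higher-Order Lower Bounds

**Theorem 5.1:** *Let $n\ge2$ and $\ell\ge2$, and fix a class of the table with $\gamma\ge0$. The following hold for problems of that class which satisfy Assumption 2.3, have $C$ closed, and have data that are polynomials in $x$ of degree at most three.*

(i) *In the interior classes there is a problem with $\liminf_{r\downarrow0}N_0(r)/\Lambda(r)>0$.*

(ii) *For every positive function $\vartheta$ with $\vartheta(r)\to0$ as $r\downarrow0$, there is a problem with*

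$$\limsup_{r\downarrow0}\frac{N_0(r)}{\vartheta(r)\Lambda(r)}=\infty.$$

(iii) *In the critical cases, (ii) holds with $\Lambda(r)\sqrt{\log(1/r)}$ in place of $\Lambda(r)$.*

**Proof:** In each case we construct one compact family with $\max_iu_i(0)=0$ and $\max_iu_i(x)\ge\sigma|x|^\ell$ on $C$ near $0$. If $k=\ell$, we use it as the objective family, with $B$ empty. Otherwise we use it as the constraint family, with objective $0$.

*(a) The general interior class.* Let $C=\mathbb R^n$ and

$$u_a(x):=|a|^\ell-4|x-a|^2,\qquad|a|\le1.$$

Taking $a=x$ gives the growth. The set $\{u_a>0\}$ is a ball about $a$ of radius $|a|^{\ell/2}/2\le|a|/2$. These balls have uniformly bounded mass for the measure $|x|^{-n\ell/2}dx$. The annulus $r\le|x|\le\delta$ has mass comparable to $\int_r^\delta t^{-\gamma-1}dt$. Hence $N_0(r)\gtrsim\Lambda(r)$.

*(b) The active interior class, $\ell\ge3$.* Let $C=\mathbb R^n$ and $x=(x_1,x')$. Take

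$$u_{a,b}(x):=x_1\big(a^{\ell-1}-4(x_1-a)^2\big)-|x'-x_1b|^2,\qquad0\le a\le1,\ |b|\le1,$$

together with the linear functions

$$\langle\omega,x'\rangle-x_1/2,\qquad|\omega|=1.\tag{5.1}$$

On the cone $|x'|\le x_1$, the choice $(a,b)=(x_1,x'/x_1)$ gives the value $x_1^\ell$. Outside this cone the functions (5.1) give linear growth.

On $\{r\le x_1\le2r,\ |x'|\le x_1/2\}$ the functions (5.1) are nonpositive. There $u_{a,b}>0$ forces $|x_1-a|<a^{(\ell-1)/2}/2\le a/2$. Hence $a<4r$ and $|x'-x_1b|\lesssim r^{\ell/2}$. Each function covers volume $O(r^{(n\ell-1)/2})$ of a set whose volume is comparable to $r^n$. This gives $N_0(r)\gtrsim r^{-\gamma}$ and completes (i).

For the next two constructions, let $\rho_m\downarrow0$ and define, in any dimension,

$$\varphi(y):=\sum_{m\ge1}m^{-2}\Big(\sqrt{|y|^2+\rho_m^2}-\rho_m\Big).$$

This function is convex and $C^1$, with $\varphi(0)=0$ and $|\nabla\varphi|\le2$. On $|y|\le3\rho_m$, the eigenvalues of the Hessian of its $m$-th summand are $\gtrsim m^{-2}\rho_m^{-1}$. Therefore, for $|y|\le2\rho_m$ and all $a$,

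$$\Delta(y,a):=\varphi(y)-\varphi(a)-\langle\nabla\varphi(a),y-a\rangle\gtrsim\frac{\min\{|y-a|,\rho_m\}^2}{m^2\rho_m}.\tag{5.2}$$

*(c) The general class with arbitrary $C$.* Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $C:=\{z=\varphi(y)-|y|^\ell\}$ and

$$u_a(x):=\varphi(a)+\langle\nabla\varphi(a),y-a\rangle-z,\qquad|a|\le1.$$

On $C$ we have $u_a=|y|^\ell-\Delta(y,a)$, which gives the growth. By (5.2), each function covers at most a fraction $O((m\rho_m^{(\ell-1)/2})^{n-1})$ of the shell $\rho_m\le|y|\le2\rho_m$. Thus, for large $m$,

$$N_0(\rho_m)\gtrsim m^{1-n}\rho_m^{-(n-1)(\ell-1)/2}.$$

*(d) The active class with arbitrary $C$.* Write $x=(t,y,z)$ with $y\in\mathbb R^{n-2}$, and use $\varphi$ in dimension one. Let

$$C:=\big\{\big(t,\ tv,\ t(\varphi(t)+|v|^2)-t^\ell\big)\mid0\le t\le1,\ |v|\le1\big\},$$

$$u_{a,b}(x):=t\big(\varphi(a)+\varphi'(a)(t-a)\big)+2\langle b,y\rangle-|b|^2t-z,$$

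where $0\le a\le1$ and $|b|\le1$. All these functions vanish at $0$, and on $C$,

$$u_{a,b}=t\big(t^{\ell-1}-\Delta(t,a)-|v-b|^2\big).$$

Taking $(a,b)=(t,v)$ gives the growth. For $\rho_m\le t\le2\rho_m$, positivity forces $|v-b|\lesssim\rho_m^{(\ell-1)/2}$ and $\min\{|t-a|,\rho_m\}\lesssim m\rho_m^{\ell/2}$. Comparing volumes in $(t,v)$ yields

$$N_0(\rho_m)\gtrsim m^{-1}\rho_m^{\frac12-\frac{(n-1)(\ell-1)}2}.$$

For $n=\ell=2$ we use instead $C:=\{(v^2,v^3)\mid0\le v\le1\}$ and

$$u_b(x):=2bx_2-b^2x_1-\tfrac34x_1^2,\qquad0\le b\le1.$$

On $C$ we have $u_b=v^2\big(v^2/4-(v-b)^2\big)$. The maximum is $x_1^2/4$, and $u_b>0$ only when $2b/3<v<2b$. Hence $N_0(r)\gtrsim\log(1/r)$.

Choose $\rho_m$ with $\vartheta(\rho_m)\le m^{-n}$. Since (a) and (b) also belong to the classes with arbitrary $C$, these constructions prove (ii).

*(e) The critical cases.* Let $C=\mathbb R^n$ and $\ell=3$. Choose disjoint closed intervals $J_1,J_2,\dots$ of positive length in $[0,\frac14]$, arranged from left to right. The numbers $\rho_m$ will satisfy $\rho_{m+1}\le\rho_m/2$ and will be small in terms of $|J_m|$. Fix $m$, and write

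$$\rho:=\rho_m,\qquad M:=\big\lfloor\tfrac1{10}\log(1/\rho)\big\rfloor\ge4.$$

Call $J_m$ the cell of generation $0$. For $0\le j<M$, divide each cell of generation $j$, of length $\lambda_j$, as follows. Its initial part of length $\lambda_j/M$ is a *tooth*, and the rest consists of $18$ equal cells of generation $j+1$. The teeth have total length

$$|J_m|\big(1-(1-1/M)^M\big)\ge|J_m|/2.$$

Also $\lambda_j\ge|J_m|\rho^{0.3}/3$ for $j<M$. So, for sufficiently small $\rho$,

$$\lambda_j/(8M)\ge2\sqrt\rho\qquad(j<M).\tag{5.3}$$

Let $T_j$ be the continuous function that vanishes outside the cells of generation $j$ and at their endpoints, has slope $-(M-1)2^j$ on their teeth, and has slope $2^j$ on the rest of those cells. Put $T:=\sum_{j<M}T_j$. Then $|T_j|\le2^j\lambda_j$ and $|T|\le\frac12$. On a tooth of generation $j$, the slope of $T$ is at most $-M2^{j-1}$.

We claim that for $b$ in the middle half of such a tooth,

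$$(T(v)-T(b))(v-b)\le2^{j+1}(v-b)^2\qquad(v\in J_m).\tag{5.4}$$

This is clear if $v$ lies in the same tooth. Otherwise the interval between $b$ and $v$ contains a quarter of the tooth. On that quarter $T_0+\dots+T_j$ falls by at least $2^j\lambda_j/8$, and elsewhere its slope is at most $2^{j+1}$. The sum of the later $T_i$ vanishes at $b$, and its absolute value is at most $2^j\lambda_j\sum_{q\ge1}9^{-q}=2^j\lambda_j/8$. This proves (5.4).

On $J_m$ define $R:=\rho(\frac32+T)$, so that $\rho\le R\le2\rho$. Put $\mu:=2^{-j-2}$ on the middle halves of the teeth of generation $j$. Do this for every $m$, and set $R$ and $\mu$ equal to zero wherever they remain undefined in $[-1,1]$. For $v\in J_m$ and every $b$,

$$E(v,b):=\mu(b)\big(R(v)-R(b)\big)(v-b)\le\tfrac12R(v)(v-b)^2.\tag{5.5}$$

For $b\in J_m$ this follows from (5.4). For $b$ in another interval, $E(v,b)\le0$ by the ordering of the intervals and of the $\rho_m$.

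Write $x=(x_1,x_2,x'')$. Take the functions (5.1) and

$$u_{b,a}(x):=x_1^3+\mu(b)\big(x_1-R(b)\big)(x_2-bx_1)-(x_2-bx_1)^2-|x''-x_1a|^2,$$

where $|b|\le1$, $a\in\mathbb R^{n-2}$ and $|a|\le1$. They all vanish at $0$, and cubic growth follows as in (b).

To obtain a compact index set, take the closure of the set of parameters $(b,a,\mu(b),R(b))$. This does not change $N_0$, because a finite cover of a compact annulus remains a cover under small changes of the parameters.

Consider the points $x=R(v)(1,v,y)$, where $|y|\le\frac14$ and $v$ lies in the central quarter of a tooth in $J_m$. They satisfy $\rho\le|x|\le3\rho$, and their parameters $(v,y)$ form a set of measure $\gtrsim|J_m|$. At these points the functions (5.1) are nonpositive, and

$$u_{b,a}(x)/R(v)=R(v)^2+E(v,b)-R(v)(v-b)^2-R(v)|y-a|^2.$$

Suppose this is positive. By (5.5), both $|v-b|$ and $|y-a|$ are less than $2\sqrt\rho$. By (5.3), $b$ lies in the middle half of the tooth containing $v$. Hence $E(v,b)\le-\rho M(v-b)^2/8$, and positivity gives the stronger bound

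$$|v-b|<\sqrt{32\rho/M}.$$

Each function therefore covers parameters of measure $O(\rho^{(n-1)/2}M^{-1/2})$. For large $m$ we obtain

$$N_0(\rho_m)\gtrsim|J_m|\,\rho_m^{-(n-1)/2}\sqrt{\log(1/\rho_m)}.$$

Requiring also $\vartheta(\rho_m)\le|J_m|/m$ proves (iii). $\square$

If $N_0$ is unbounded, no finite family covers a punctured neighbourhood of $0$ in $C$. Together with Proposition 2.2 this gives the following.

**Corollary 5.2:** *Let $n\ge2$ and $\max\{k,p\}\ge2$. There is an active problem with polynomial data of degree at most three and a strict local minimizer of order $(k,p)$ that is not a strict local minimizer of any finite subproblem. No choice of the functions $\varphi_\alpha^{(j)},\psi_\beta^{(j)}$ makes [10, Theorem 3.3] applicable at that point. If $\max\{k,p\}\ge3$, one can take $C=\mathbb R^n$.*

**Remarks:** (α) The exact power of the logarithm in the critical cases is not determined here. Theorems 4.1 and 5.1 place it between $1/2$ and $2$.

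(β) Theorem 5.1 applies to every method that works with finite subfamilies of the original functions, including the exchange methods surveyed in [9]. Theorem 4.1 concerns the best choice of indices; it does not assert that a particular algorithm finds that choice.
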